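# Invariance principle in total variation for all eigenvalues of large-dimensional Fisher matrices, and the robustness of balanced MANOVA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare, in total variation, the joint laws of all eigenvalues of a Fisher matrix under two populations. The populations have independent components with smooth densities and finite moments of all orders. The dimension $p$ and the degrees of freedom $n_1,n_2$ are proportional to the sample size $n$, with $p/n_2$ bounded below one and $p/n_1$ bounded away from one. If four moments agree, the distance is at most $n^{-1/4+\varepsilon}$. This holds in the two-sample problem whenever the eigenvalues of $\Sigma_1\Sigma_2^{-1}$ lie between $n^{-o(1)}$ and $n^{o(1)}$. It also holds for linear hypotheses with arbitrary designs, under the null and under alternatives spread over the error components. For a balanced design, under the null, no third or fourth moment needs to agree: the roots follow the normal-theory Jacobi law up to a vanishing error in total variation.

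*MSC2020:* Primary 60B20, 62H15; secondary 60F05.

*Keywords:* Fisher matrix, invariance principle, MANOVA, spiked model, total variation.

## 1. Introduction

Tests for the equality of two covariance matrices, and tests of a linear hypothesis, are usually functions of the roots of
$$\det(AA^\top-\lambda BB^\top)=0,\tag{1.1}$$
where $A$ is $p\times n_1$ and $B$ is $p\times n_2$. Up to the factor $n_2/n_1$, these roots are the eigenvalues of a Fisher matrix. Their exact distribution theory assumes normality. We ask how much of that theory survives without normality when $p$ is large.

The question has been studied statistic by statistic. Linear spectral statistics are treated in [18, 19]. The Tracy–Widom law of the largest root was proved in [9] for normal data and in [6, 7] for other populations. Hotelling's statistic is examined in [13], and spiked eigenvalues in [17]. Our starting point is the invariance principle of Jiang, Hou, Bai and Li [8]. It covers the limiting law of a fixed number of spikes separated from the bulk, for general covariance matrices. Total variation appears in the work of Bubeck and Ganguly [4], who approximate a log-concave Gram matrix by a Gaussian ensemble when $n\gg p^3\log^2n$.

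We prove an invariance principle for all measurable functions of the roots at once. We assume smooth independent components with all moments, and proportional dimensions with $p/n_2<1$ and $p/n_1\ne1$.

Theorem 2.1 shows that four matching moments determine the joint law in total variation. In the two-sample problem, the eigenvalues of $\Sigma_1\Sigma_2^{-1}$ need only lie between $n^{-o(1)}$ and $n^{o(1)}$. There may be any number of spikes, including critical ones, and no limiting spectrum is assumed. The theorem also covers linear hypotheses with arbitrary designs, under the null and under spread-out alternatives. In that problem $A$ and $B$ are in general dependent.

Theorem 3.1 removes moment matching under a null linear hypothesis. Skewness never matters, and kurtosis can matter only if the leverages are unequal. For a balanced design, every test based on the roots therefore keeps its normal-theory size asymptotically. The role of leverage for individual statistics goes back to Box and Watson [3] and Mardia [14].

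The main new step is Proposition 5.2. It shows that orthogonal invariance forces the derivatives of a smoothed spectral function to be spread over many coordinates. The underlying identity is the divided-difference formula for spectral functions (see [12]), which we iterate. We also use the four moment strategy of [16], the reverse heat flow of [5] and the interpolation of [11]. Our spectral scale is suggested by Biane's description of free convolution with a semicircle law [2].

Sections 2 and 3 state the two theorems, and Section 4 gives applications. The proofs occupy Sections 5 and 6.

## 2. Invariance principle for generalized Fisher matrices

### 2.1. Models and assumptions

Let $r=\min(p,n_1)$, and let $\boldsymbol\lambda=(\lambda_1\ge\dots\ge\lambda_r)$ be the positive roots of (1.1). All matrices are real.

**Model I (two samples).** Here $n=n_1+n_2$, and
$$A=\Gamma_1X_1,\qquad B=\Gamma_2X_2 .$$
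The matrix $\Gamma_s$ is deterministic of size $p\times m_s$, and $\Sigma_s=\Gamma_s\Gamma_s^\top$ is invertible. Write $X=(X_1,X_2)$.

**Model II (linear hypothesis).** Here $X$ is $p\times n$, and
$$A=\Gamma(XQ_1+M),\qquad B=\Gamma XQ_2 .$$
The matrices $\Gamma,M,Q_1,Q_2$ are deterministic, $\Gamma$ is invertible, and $(Q_1,Q_2)$ has orthonormal columns.

**Assumption 1.** The entries of $X$ are independent, with mean 0 and variance 1, and their laws belong to a fixed finite family. Each law has a density $\rho\in C^\infty(\mathbb R)$ such that, for $x\sim\rho$,
$$\mathbb E|x|^q+\mathbb E|\rho^{(j)}(x)/\rho(x)|^q<\infty\qquad\text{for all }j,q\ge1 .$$

**Assumption 2.** For a fixed $\tau>0$, each of $p$, $n_1$, $n_2-p$ and $|n_1-p|$ is at least $\tau n$. In Model I, $m_1,m_2\le n/\tau$.

**Assumption 3.** A sequence $K_n=n^{o(1)}$ is fixed. In Model I, the eigenvalues of $\Sigma_1\Sigma_2^{-1}$ lie in $[K_n^{-1},K_n]$. In Model II, every row of $M$ has Euclidean norm at most $K_n$.

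After standardization, Assumption 1 holds for the logistic, Gumbel and lognormal laws and for finite normal mixtures. It also holds for any law with all moments once an independent normal component is added.

### 2.2. Invariance principle theorem

**Theorem 2.1 (Invariance principle).** *In Model I or II, let $X$ and $\tilde X$ satisfy Assumptions 1–3. Suppose that corresponding entries have the same third and fourth moments. Then, for every $\varepsilon>0$ and all large $n$,*
$$d_{\rm TV}\big(\boldsymbol\lambda(X),\boldsymbol\lambda(\tilde X)\big)\le n^{-1/4+\varepsilon}.$$
*The threshold for $n$ depends only on $\varepsilon$, $\tau$, $(K_n)$ and the families of laws.*

**Remark 2.1.** Some smoothness is necessary, since an atomic population is at distance one from a normal population. In Model I the fourth moments cannot be ignored, because they enter the limits in [8, 18]. The theorem does not contain the results of [8], which allow weaker assumptions on the entries, arbitrarily large spikes and $p/n_1\to1$.

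## 3. The null law without moment matching

In Model II, define the leverages $h_{s\mu}=(Q_sQ_s^\top)_{\mu\mu}$ and the imbalance
$$\Delta_n=\frac1n\sum_{\mu=1}^n\Big(\Big|h_{1\mu}-\frac{n_1}n\Big|+\Big|h_{2\mu}-\frac{n_2}n\Big|\Big).$$

**Theorem 3.1.** *There is $c>0$ with the following property. In Model II with $M=0$, let $X$ and $\tilde X$ each have i.i.d. entries and satisfy Assumptions 1 and 2. Then, for every $\varepsilon>0$ and all large $n$, uniformly over the design,*
$$d_{\rm TV}\big(\boldsymbol\lambda(X),\boldsymbol\lambda(\tilde X)\big)\le n^{-c}+n^{\varepsilon}\,|\mathbb Ex_{11}^4-\mathbb E\tilde x_{11}^4|\,\Delta_n .$$

Taking $\tilde X$ normal gives the following.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that $\mathbb Ex_{11}^4=3$, or that $\Delta_n\le n^{-a}$ for some $a>0$. Then the joint law of $\theta_k=\lambda_k/(1+\lambda_k)$, $k\le r$, is at total variation distance $o(1)$ from the law on $1>\theta_1>\dots>\theta_r>0$ with density proportional to*
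$$\prod_k\theta_k^{(|n_1-p|-1)/2}(1-\theta_k)^{(n_2-p-1)/2}\prod_{k<l}(\theta_k-\theta_l).$$

Some condition on the design is needed when the kurtosis is not normal. If $Q_1,Q_2$ select two disjoint sets of observations, Model II is the null two-sample problem, where kurtosis matters by [18].

## 4. Applications

### 4.1. Linear regression model

Let $w_\mu=\mathbf Bz_\mu+\Gamma x_\mu$, $\mu\le n$, with $q_0$ linearly independent regressors. Consider the hypothesis that the first $q_1$ columns $\mathbf B_1$ of $\mathbf B$ equal $\mathbf B_1^0$. Let $Q_2$ span the residual space. Let $Q_1$ span the orthogonal complement of the untested regressors within the span of all regressors. This is Model II with
$$n_1=q_1,\qquad n_2=n-q_0,\qquad M=\Gamma^{-1}(\mathbf B_1-\mathbf B_1^0)Z_1Q_1,$$
where $Z_1$ contains the tested regressors.

Under the hypotheses of Corollary 3.1, every test based on the roots has its normal-theory size up to $o(1)$, uniformly over tests. This includes the tests of Roy, Wilks, Pillai and Lawley–Hotelling, and any rule that uses the roots to choose among them. A one-way layout with equal group sizes has $\Delta_n=0$.

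If the errors have the first four normal moments, Theorem 2.1 also gives the normal-theory power. This holds for every design and every alternative allowed by Assumptions 2 and 3.

### 4.2. Signal detection

Suppose that $n_1$ observations $Lu_t+\Sigma^{1/2}e_t$ are compared with $n_2$ observations of noise alone. This is Model I with $\Gamma_1=(L,\Sigma^{1/2})$, and the number of signals may be proportional to $n$.

Assume Assumptions 1–3, and that all components have the first four normal moments. Then every test based on the roots has its normal-theory power function up to $n^{-1/4+\varepsilon}$. Hence Gaussian power envelopes for such tests, including that of Johnstone and Onatski [10], remain valid for these populations.

## 5. Proof of Theorem 2.1

### 5.1. Smoothing

Fix a small $\epsilon>0$. We write $U\lesssim V$ if $|U|\le C_\epsilon n^{C\epsilon}V$, where $C$ does not depend on $\epsilon$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Put
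$$\sigma=n^{-\epsilon},\qquad \sigma_0=n^{-4\epsilon},\qquad \delta=n^{-5\epsilon}.$$

The roots are unchanged when $(A,B)$ is multiplied on the left by an invertible matrix. We therefore take $\Sigma_2=I$ in Model I and $\Gamma=\Sigma_1=I$ in Model II, and we divide $A,B$ by $\sqrt n$.

An entry $e=(i,\mu)$ of $X$ then enters $(A,B)$ with coefficient $n^{-1/2}\gamma_iq_\mu^\top$. Here $\gamma_i$ is a column of the relevant loading matrix. The vector $q_\mu=(q_\mu',q_\mu'')\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ is a coordinate vector in Model I and a row of $(Q_1,Q_2)$ in Model II.

**Lemma 5.1.** *Let $x$ satisfy Assumption 1. There is a variable $\xi$ with $|\xi|\le n^\epsilon$, mean 0 and variance $1-\sigma^2$, with the following property. If $g$ is an independent standard normal variable, then $\xi+\sigma g$ and $x$ differ by $O(n^{-10})$ in total variation and in their first four moments.*

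*Proof.* Put $\rho_t=\sum_{j<L}(-t/2)^j\rho^{(2j)}/j!$. The $t$-derivative of $\rho_t*N(0,t)$ telescopes and has $L^1$ norm $O(t^{L-1})$. Hence
$$\|\rho_{\sigma^2}*N(0,\sigma^2)-\rho\|_1=O(\sigma^{2L}).$$
For $L\ge3$ these two functions have the same first four moments. Take $L\ge 20/\epsilon$.

Write $\rho_{\sigma^2}=\rho(1+u)$. Then $\|u\|_{L^q(\rho)}=O(\sigma^2)$ for every $q$. Restrict $\rho_{\sigma^2}$ to $\{|u|\le1/2,\ |x|\le n^\epsilon/2\}$ and normalize. By Markov's inequality, this changes its mass and moments by $O(n^{-D})$ for every $D$. An affine correction of that size restores the mean and variance. ∎

Call an array $\xi$ *admissible* if its entries are independent, bounded by $n^\epsilon$, and have mean 0 and variance $1-\sigma^2$. In all estimates we also allow one entry to be *frozen* at a value in $[-n^\epsilon,n^\epsilon]$.

Fix a measurable $h$ with $|h|\le1$, and put
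$$\Phi(\xi)=\mathbb E_g\,h\big(\boldsymbol\lambda(\xi+\sigma g)\big),$$
where $g$ is a standard normal array. By Lemma 5.1, it suffices to compare $\mathbb E\Phi$ for two admissible arrays, uniformly in $h$.

Let their entry laws be $\pi_e,\tilde\pi_e$, and give entry $e$ the law $(1-\theta)\pi_e+\theta\tilde\pi_e$. For smooth $\Psi$ and $K\le50$, Taylor expansion around $\xi_e$ gives
$$\frac{d}{d\theta}\mathbb E\Psi=\sum_e\sum_{k=3}^{K-1}\mathbb E\big[w_{e,k}(\xi_e)\,\partial_e^k\Psi\big]+R_K,\qquad w_{e,k}(x)=\int\frac{(t-x)^k}{k!}\,(\tilde\pi_e-\pi_e)(dt).\tag{5.1}$$
Here $w_{e,k}\lesssim1$ and $R_K\lesssim n^2\sup\mathbb E|\partial_e^K\Psi|$, the supremum being over $e$ and its frozen values.

**An invariant part of the noise.** From now on, $A$ is the first block computed from $\xi$, and $B$ is the second block computed from $\xi+\sigma g$. Put $W=BB^\top$. The noise still to be added to $A$ is independent of $(A,B)$ in both models. Its columns are i.i.d. $N(0,\sigma^2\Sigma_1/n)$.

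We have $\|W\|\le n^{3\epsilon}$ w.o.p., and then
$$V:=\sigma^2\Sigma_1-\sigma_0^2W\ge\tfrac12\sigma^2\Sigma_1 .$$
Given $(A,B)$, we can therefore write that noise as $E+\sigma_0W^{1/2}G/\sqrt n$. Here $E$ has i.i.d. $N(0,V/n)$ columns, and $G$ is an independent standard normal matrix. Let
$$S=W^{-1/2}(A+E),$$
with singular values $s_1>\dots>s_r$. The roots are the squared singular values of $S+\sigma_0G/\sqrt n$.

We claim that, w.o.p.,
$$\|A\|,\ \|B\|,\ \|E\|,\ \|W^{-1}\|,\ s_1,\ s_r^{-1}\lesssim1,\tag{5.2}$$
and that the bound on $W^{-1}$ survives the deletion of a column of $B$. The first three bounds are standard. For the others, let $Y$ be $k\times m$ with $m-k\ge\tau n$ and $m\le n$, and suppose it has an independent normal component of entry variance $\varsigma^2/n$. A net and the Gaussian small-ball bound give
$$\mathbb P\big(s_{\min}(Y)\le t,\ \|Y\|\le L\big)\le(3L/t)^k(Ct/\varsigma)^m .$$
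Apply this with $t=n^{-C\epsilon}$ to $B$, and to $A+E$ or its transpose.

For $k\le9$ entries with directions $\gamma_jq_j^\top$, define
$$\mathcal D(e_1,\dots,e_k)=\partial_{t_1}\cdots\partial_{t_k}\Big|_{t=0}\mathbb E_G\,h\Big(\boldsymbol\lambda\Big(\big(A+E+\sigma_0W^{1/2}G/\sqrt n,\ B\big)+n^{-1/2}\sum_jt_j\gamma_jq_j^\top\Big)\Big),$$
with $E$ and $W$ held fixed. If $\Omega$ holds w.o.p. and implies the preceding bounds, then
$$\partial_{e_1}\cdots\partial_{e_k}\Phi=\mathbb E\big[1_\Omega\mathcal D(e_1,\dots,e_k)\mid\xi\big]\tag{5.3}$$
up to an error $O(n^{-D})$ in $L^1$, for every $D$.

To justify (5.3), insert a smooth cutoff $\chi$ that equals 1 for $\operatorname{tr}W^{-1}\le n^2$ and 0 for $\operatorname{tr}W^{-1}\ge2n^2$. On its support, the average over the noise in $A$ has derivatives bounded polynomially in $n,\|A\|,\|B\|$. We may thus differentiate under the expectation and discard $\Omega^c$. In the part carrying $1-\chi$, differentiate the density of $g$ instead. This gives the bound $C\sigma^{-k}\mathbb P(\chi\ne1\mid\xi)^{1/2}$.

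### 5.2. Derivatives of an invariant function

This subsection is deterministic, and assumes (5.2). We use singular bases of $S$, and pad vectors and matrices with zeros to size $m=\max(p,n_1)$. Thus $S$ is diagonal, with $s_l=0$ for $l>r$.

**Cells.** For $j\ge0$, divide the line into intervals $[i\ell_j,(i+1)\ell_j)$, $i\in\mathbb Z$, where $\ell_j=2^j\delta/\sqrt n$. Call such an interval $J$ *rich* if its concentric triple $3J$ contains at least $4^j$ positive singular values.

For each $l\le r$, select the largest rich interval containing $s_l$. It exists, because the interval with $j=0$ is rich. The selected intervals are disjoint, and there are $\lesssim\sqrt n$ of them. For a selected $J$ of length $\ell_J=\ell_j$, put $N_J=4^j$, and let $x_J$ be its right endpoint.

No ancestor of $J$ is rich. So for $j'>j$, fewer than $4^{j'}$ singular values lie within $\ell_{j'}$ of $J$. Summing over $j'$ gives
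$$N_J\le\#\{l\le r:s_l\in3J\}<4N_J,\qquad \sum_{l\le r}\frac1{(|s_l-x|+\ell_J)^2}\lesssim n\quad(x\in\bar J).\tag{5.4}$$

Let $N_*$ be a large constant depending on $\epsilon$. If $N_J>N_*$, split the indices in $3J$ into 19 consecutive blocks of nearly equal size, called the *reservoirs* of $J$. Next, cut the index set of each selected $J$ at the endpoints of all reservoirs. If $N_J\le N_*$, cut it into singletons, which we call *small*. The resulting pieces are the *cells*, and a cell $I$ coming from $J$ receives the weight $N_I=N_J$. Finally, add the cell $I_0=\{r+1,\dots,m\}$ with weight $N_{I_0}=n$. It has at least $\tau n$ elements.

Each selected interval meets only boundedly many selected triples of each length. Hence it splits into $O(\log n)$ cells, and each index lies in $O(\log n)$ triples. In particular,
$$\#\{\text{cells}\}\lesssim\sqrt n,\qquad |I|\le4N_I,\qquad\sum_IN_I\lesssim n.\tag{5.5}$$

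For a direction $\gamma q^\top$, put
$$a=W^{-1/2}\gamma,\qquad b=q',\qquad d=W^{-1/2}Bq''.$$
For $I\ne I_0$, define $|\gamma|_I^2=\sum_{l\in I}a_l^2$ and $|q|_I^2=\sum_{l\in I}(b_l^2+d_l^2)$. Let $|\cdot|_{I_0}$ be the Euclidean norm.

A *cell form* is a bilinear form
$$\omega_I(u,v)=\sum_{l\in I}\phi(s_l)u_lv_l,$$
in which an argument $\gamma$ is represented by $a$, and an argument $q$ by $b$ or $d$. For $I\neq I_0$, we require $\phi(s)=s^{j'}((s-x_J)/\ell_J)^j$ with $j'\le2$ and $j\le C_\epsilon$. On $I_0$, $\phi$ is 0 or 1, and we also allow the form $\langle q'',\tilde q''\rangle$. Always $\omega_I(u,v)\lesssim|u|_I|v|_I$.

**Proposition 5.2.** *For $k\le9$, the quantity $\mathcal D(e_1,\dots,e_k)$ equals, up to $O(n^{-50})$, a sum of at most $C_\epsilon$ terms*
$$\sum_{I_1,\dots,I_k}f(I_1,\dots,I_k)\prod_{t=1}^kN_{I_t}^{-1/2}\,\omega_{t,I_t}(u_t,v_t),\qquad \sum f^2\lesssim1.\tag{5.6}$$
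*In each term, $(u_t,v_t)_{t\le k}$ is a pairing of $\gamma_1,q_1,\dots,\gamma_k,q_k$. The pairings, the cell forms and the arrays $f$ do not depend on $e_1,\dots,e_k$.*

*Proof.* **Step 1: reduction to equivariant tensors.** Let $H(S)$ be the mean of $h$ evaluated at the squared singular values of $S+\sigma_0G/\sqrt n$. Write $\bar\nabla=n^{-1/2}\nabla$. Bessel's inequality for Hermite polynomials gives
$$\|\bar\nabla^jH\|_{\rm HS}\le\sqrt{j!}\,\sigma_0^{-j}.\tag{5.7}$$

The perturbation in $\mathcal D$ changes $W$ into $W^{1/2}(I+\Theta)W^{1/2}$, where
$$\Theta=n^{-1/2}\sum_jt_j(a_jd_j^\top+d_ja_j^\top)+n^{-1}\sum_{j,j'}t_jt_{j'}\langle q_j'',q_{j'}''\rangle a_ja_{j'}^\top .$$
The perturbed roots are therefore the squared singular values of a Gaussian matrix with mean
$$S_t=(I+\Theta)^{-1/2}\Big(S+n^{-1/2}\sum_jt_ja_jb_j^\top\Big)$$
and column covariance $\sigma_0^2(I+\Theta)^{-1}/n$. By the heat equation, $\mathcal D$ is the coefficient of $t_1\cdots t_k$ in the formal series
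$$\exp\Big(\langle S_t-S,\nabla\rangle+\frac{\sigma_0^2}{2n}\sum_{\nu\le n_1}\nabla_\nu^\top\big[(I+\Theta)^{-1}-I\big]\nabla_\nu\Big)H(S).$$
Here $\nabla_\nu$ is the gradient in column $\nu$, and derivatives act only on $H$.

Up to a bounded constant, a monomial of degree $j$ in the exponent is a product of $j-1$ factors $n^{-1/2}\langle u,v\rangle$ and one operator of the form
$$\langle uv^\top,\bar\nabla\rangle\qquad\text{or}\qquad n^{-1/2}\sum_\nu\langle u,\bar\nabla_\nu\rangle\langle v,\bar\nabla_\nu\rangle .$$
The vectors are among $a,b,d,S^\top a,S^\top d,q''$, and each of the $2j$ arguments occurs once. The vectors $q''$ occur only in scalar products with each other.

A factor $n^{-1/2}\langle u,v\rangle$ already has the form (5.6), with $f(I)=\sqrt{N_I/n}$, by (5.5). The contraction $n^{-1/2}\sum_\nu$ does not increase Hilbert–Schmidt norms. It remains to expand a tensor $U(S)$, with an even number of slots not exceeding 18, obtained from a derivative of $H$ by such contractions.

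This tensor is equivariant under conjugation by $O(r)\times O(m-r)$. By (5.7), its derivatives $U_j=\bar\nabla^jU$ satisfy $\|U_j\|_{\rm HS}\le C_j\sigma_0^{-j-18}$.

**Step 2: two identities.** Diagonal sign matrices fix $S$. So an entry of $U_j$ vanishes unless each index occurs an even number of times.

Next let $(i,\mathbf w)$ be a multi-index, with $i$ in any chosen slot. Let $l$ be an index that does not occur in it, with $i,l$ both at most $r$ or both greater than $r$. Put $\mathcal A=\mathbf e_i\mathbf e_l^\top-\mathbf e_l\mathbf e_i^\top$. Then
$$[\mathcal A,S]=(s_l-s_i)(\mathbf e_i\mathbf e_l^\top+\mathbf e_l\mathbf e_i^\top).$$
Differentiate the equivariance relation along $e^{t\mathcal A}$, at the entry $(l,\mathbf w)$. We obtain
$$U_j[i,\mathbf w]=\sum_{t:\,w_t=i}U_j[l,\mathbf w^{t\to l}]+\sqrt n\,(s_i-s_l)\big(U_{j+1}[l,\mathbf w,i,l]+U_{j+1}[l,\mathbf w,l,i]\big),\tag{5.8}$$
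where $\mathbf w^{t\to l}$ has its $t$-th index replaced by $l$.

**Step 3: iteration.** Fix the cells of the original indices. Each cell meets at most one reservoir of a given $J$. So each $J$ with $N_J>N_*$ has a reservoir that avoids all these cells. Choose one, depending on the cells only.

Call an occurrence of an original index *live* unless its cell is small. Apply (5.8) to the first live occurrence $i$. Average $l$ uniformly over the chosen reservoir of its interval, omitting indices introduced earlier. There are two kinds of terms.

- A *pairing step* replaces two equal live occurrences by $l$.
- A *derivative step* moves the live occurrence to a new slot, introduces $l$ twice, and raises $j$ by one. It contributes the factor
$$\sqrt n\,(s_i-s_l)=\delta\sqrt{N_J}\Big(\frac{s_i-x_J}{\ell_J}-\frac{s_l-x_J}{\ell_J}\Big).$$

If $i\in I_0$, take any unused $l\in I_0$. The derivative term then vanishes. By permutation symmetry, the final value does not depend on which distinct indices of $I_0$ were used. We may therefore average them over all distinct choices.

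Continue until no live occurrence remains, or until $L=\lceil100/\epsilon\rceil$ derivative steps have been made. There are at most $C_\epsilon$ branches. If $N_*$ is large, each new index has conditional probability at most $C/N_I$, where $I$ is the cell treated at that step. By Cauchy–Schwarz, on a branch with $j$ derivative steps,
$$\operatorname{Av}\Big[\,|U_j|\prod_{\text{derivative steps}}\delta\sqrt{N_I}\,\Big]\le C_\epsilon\,\delta^j\prod_{\text{pairing steps}}N_I^{-1/2}\Big(\sum U_j^2\Big)^{1/2}.\tag{5.9}$$
The last sum runs over the entries being averaged.

A branch stopped at $j=L$ contributes at most $C_\epsilon(\delta/\sigma_0)^L\sigma_0^{-18}\le n^{-90}$ to each entry of $U$. This is $O(n^{-50})$ after contraction with the vectors.

On every other branch, all live occurrences have been paired. The indices in small cells have even multiplicities by Step 2, and we choose one pairing of them. Their weights $N_I$ are bounded. For fixed cells, the branch depends on the original indices only through the indicators that paired ind are equal, and through a polynomial in the variables $(s_i-x_J)/\ell_J$. Expanding this polynomial and summing against the vectors gives terms of the form (5.6).

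By (5.9), each coefficient $f$ is at most $C_\epsilon\delta^j(\sum U_j^2)^{1/2}$. A given entry of $U_j$ occurs for only $(\log n)^C$ tuples of cells, by the overlap bounds above. Hence $\sum f^2\lesssim\delta^{2j}\|U_j\|_{\rm HS}^2\lesssim1$. ∎

### 5.3. Delocalization on one side

**Lemma 5.3.** *With overwhelming probability, for all cells $I$,*
$$|q_\mu|_I^2\lesssim N_I/n\ \text{ for all }\mu\text{ in Model I},\qquad |\gamma_i|_I^2\lesssim N_I/n\ \text{ for all }i\text{ in Model II}.$$

*Proof.* The claim is trivial for $I_0$. Let $I$ come from $J$, and put $z=x_J^2+\mathrm i\ell_J$. There are only polynomially many possible values of $z$, so we may treat $z$ as deterministic. In the original coordinates, let
$$\mathcal X=\begin{pmatrix}0&A+E&B\\(A+E)^\top&-I&0\\B^\top&0&z^{-1}I\end{pmatrix},\qquad\mathcal G=\mathcal X^{-1}.$$
The upper left block of $\mathcal G$ is $R=W^{-1/2}(SS^\top-z)^{-1}W^{-1/2}$. By block inversion, (5.2) and (5.4),
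$$\|\mathcal G\|_{\rm HS}^2\lesssim n.\tag{5.10}$$

We consider three classes of indices $\iota$. In each class we write
$$\mathcal X=\mathcal X_\iota+U_\iota KU_\iota^\top,\qquad U_\iota=(x_\iota,w_\iota),\qquad K=\begin{pmatrix}0&1\\1&\kappa\end{pmatrix}.$$
The distributional statements below hold outside negligible events.

*(a) Columns of the first sample in Model I.* Let $x_\mu$ be column $\mu$ of $A+E$, let $w_\mu=\mathbf e_\mu$, and let $\kappa=0$. Given $B$, these columns are independent and have the same covariance.

*(b) Columns of the second sample in Model I.* Let $x_\mu$ be column $\mu$ of $B$. Draw an independent $g_\mu\sim N(0,I_{n_1}/n)$, and put $E_\mu=E+\sigma_0x_\mu g_\mu^\top$. The columns of $E_\mu$ have conditional covariance $V_\mu/n$, where $V_\mu=V+\sigma_0^2x_\mu x_\mu^\top$ does not involve $x_\mu$. Take $w_\mu=\mathbf e_\mu-\sigma_0g_\mu$ and $\kappa=0$. Then $\mathcal X_\mu$ is independent of $x_\mu$. Gaussian conditioning gives
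$$g_\mu=\sigma_0E_\mu^\top V_\mu^{-1}x_\mu+\sqrt{v_\mu/n}\;g',\qquad v_\mu=1-\sigma_0^2x_\mu^\top V_\mu^{-1}x_\mu\ge\tfrac12,$$
with $g'$ an independent standard normal vector.

*(c) Rows in Model II.* Let $x_i$ be row $i$ of $(A+E,B)$, let $w_i=\mathbf e_i$, and let $\kappa=-1$. The other rows $E_-$ of $E$ have a conditional law that depends only on the other rows $B_-$ of $B$. Put $V_-=\sigma^2I-\sigma_0^2B_-B_-^\top$. Writing rows as column vectors,
$$E_i=-\sigma_0^2E_-^\top V_-^{-1}B_-B_i+\sqrt{v_i/n}\;g',\qquad v_i=\sigma^2-B_i^\top(\sigma_0^2I+\sigma_0^4B_-^\top V_-^{-1}B_-)B_i\ge\tfrac12\sigma^2 .$$

We use the Hanson–Wright bounds
$$\zeta^\top P\zeta-\operatorname{tr}P\lesssim\|P\|_{\rm HS},\qquad\|P\zeta\|\lesssim\|P\|_{\rm HS}.$$
They hold w.o.p. for independent standardized coordinates with subgaussian norms $\lesssim1$. In particular, $v_\iota$ is within $\lesssim n^{-1/2}$ of its conditional mean.

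Consequently, in each class, both columns of $U_\iota-(0,\mathbf e_\iota)$ have the form
$$n^{-1/2}\Lambda_\iota\zeta+y,\qquad\|\Lambda_\iota\|\lesssim1,\qquad\|y\|\lesssim n^{-1/2}.$$
Here $\zeta$ is independent of $\mathcal X_\iota$ and of the coefficient matrices $\Lambda_\iota$. The vector $y$ absorbs the fluctuation of $v_\iota$, a row of $M/\sqrt n$, and any frozen entry.

Within a class, the displayed formulas show that $\Lambda_\iota-\Lambda_{\iota'}$ is a matrix of bounded rank plus a matrix of norm $\lesssim n^{-1/2}$. Thus $\|\Lambda_\iota-\Lambda_{\iota'}\|_{\rm HS}\lesssim1$.

Let $\mathcal G_\iota=\mathcal X_\iota^{-1}$. Block inversion gives $\|\mathcal G_\iota\|\lesssim1/\ell_J\lesssim\sqrt n$. Since $\mathcal G-\mathcal G_\iota$ has rank at most two, its trace norm is $\lesssim\sqrt n$. So (5.10) also holds for $\mathcal G_\iota$. Moreover, $\mathbf e_\iota$ is an eigenvector of $\mathcal G_\iota$, orthogonal to both columns of $U_\iota-(0,\mathbf e_\iota)$, and its eigenvalue depends only on the class.

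Put $\mathcal M_\iota=U_\iota^\top\mathcal G_\iota U_\iota$. The Hanson–Wright bounds now give, within each class,
$$\|\mathcal G_\iota U_\iota\|\lesssim1,\qquad\|\mathcal M_\iota-\mathcal M_{\iota'}\|\lesssim n^{-1/2}.\tag{5.11}$$
The Woodbury identity gives
$$\mathcal GU_\iota=\mathcal G_\iota U_\iota(K^{-1}+\mathcal M_\iota)^{-1}K^{-1},\qquad (K^{-1}+\mathcal M_\iota)^{-1}=K-KU_\iota^\top\mathcal GU_\iota K .$$

The vectors $x_\iota$, and likewise the $w_\iota$, are the columns of a matrix of norm $\lesssim1$. Hence $\sum_\iota\|\mathcal GU_\iota\|^2\lesssim n$ by (5.10). Each class has at least $\tau n$ members, so $\|\mathcal GU_\iota\|\lesssim1$ for one of them. The second identity gives $\|(K^{-1}+\mathcal M_\iota)^{-1}\|\lesssim1$ for that member, and (5.11) extends this bound to all members. The first identity then gives $\|\mathcal GU_\iota\|\lesssim1$ for every $\iota$.

Taking upper blocks, we get $\|Rx_\mu\|\lesssim1$ in (a) and (b), and $\|R\mathbf e_i\|\lesssim1$ in (c). For $l\in I$ we have $|s_l^2-z|\lesssim\ell_J$ and $s_l^{-1}\lesssim1$. So the sum over $I$ of $b_l^2$, $d_l^2$ or $a_l^2$, respectively, is $\lesssim\ell_J^2\le N_I/n$. ∎

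### 5.4. Completion of the proof

Work on the event of Lemma 5.3, and in Model I treat the two samples separately. Of the two families $\{\gamma_i\}$ and $\{q_\mu\}$, let $v$ range over the one controlled by that lemma, and let $u$ range over the other. By (5.2) and (5.5),
$$|v|_I^2\lesssim N_I/n,\qquad\sum_u|u|_I^2\lesssim N_I,\qquad\sum_I\big(|u|_I^2+|v|_I^2\big)\lesssim1 .$$

Define three vectors indexed by cells:
$$\alpha_u(I)=\frac{|u|_I^2}{\sqrt{N_I}},\qquad\beta_v(I)=\frac{|v|_I^2}{\sqrt{N_I}},\qquad\zeta_{uv}(I)=\frac{|u|_I|v|_I}{\sqrt{N_I}}.$$
Then $\|\alpha_u\|\lesssim1$ and $\|\beta_v\|,\|\zeta_{uv}\|\lesssim n^{-1/2}$.

Write $\mathcal D_k(e)=\mathcal D(e,\dots,e)$, with $k$ arguments. Each of its terms (5.6) has $j$ pairs $uu$, $j$ pairs $vv$ and $k-2j$ mixed pairs, for some $j\le k/2$. Such a term is
$$\lesssim\big\langle|f|,\ \alpha_u^{\otimes j}\otimes\beta_v^{\otimes j}\otimes\zeta_{uv}^{\otimes(k-2j)}\big\rangle\lesssim n^{-(k-j)/2}.$$
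In particular,
$$\mathcal D_k(e)\lesssim n^{-k/4}.\tag{5.12}$$

Since $f$ does not depend on the entry, we may sum over $u$ before applying Cauchy–Schwarz. After also summing over $v$, the absolute values of these terms add up to
$$\lesssim n^{1-(k-j)/2}\Big(\sum_{u,u'}\langle\alpha_u,\alpha_{u'}\rangle^j\Big)^{1/2}.$$

The Gram matrix of the $\alpha_u$ has nonnegative entries and row sums $\lesssim1$. Its trace is $\lesssim\#\{\text{cells}\}\lesssim\sqrt n$, so its squared Hilbert–Schmidt norm is $\lesssim\sqrt n$. The inner sum is therefore $\lesssim n^2$ for $j=0$, $\lesssim n$ for $j=1$, and $\lesssim\sqrt n$ for $j\ge2$.

The resulting bounds are $n^{2-k/2}$ for $j\le1$, and $n^{5/4-(k-j)/2}$ for $j\ge2$. When $k\ge5$ we have $k-j\ge3$. Hence
$$\sum_e|\mathcal D_k(e)|\lesssim n^{-1/4}\qquad(5\le k\le8).\tag{5.13}$$

Apply (5.1) with $\Psi=\Phi$ and $K=9$, and use (5.3). By moment matching, the weights of orders 3 and 4 are $\lesssim n^{-10}$. Orders 5 to 8 are controlled by (5.13). By (5.12), $R_9\lesssim n^{2-9/4}$. The total variation distance is thus $\lesssim n^{-1/4}$, and taking $\epsilon$ small proves Theorem 2.1. ∎

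## 6. Proof of Theorem 3.1

We keep the notation of Section 5, and work in Model II with $M=0$.

### 6.1. The spectrum on a coarse scale

Let $(\phi_x)_{x\in\eta\mathbb Z}$ be a smooth partition of unity, obtained by rescaling a fixed bump, with $\phi_x$ supported in $[x-\eta,x+\eta]$. Put
$$Y_x=\frac1n\operatorname{tr}\big[(S^\top S-x)^2+\eta^2\big]^{-1}.$$

**Lemma 6.1.** *There are $c_0,c_1,C_1>0$ such that the following holds for small $\epsilon$, every admissible array without a frozen entry, and $n^{-c_0}\le\eta\le n^{-\epsilon}$. With probability $1-O(n^{-10})$, for all $x\in\eta\mathbb Z\cap[0,n]$:*

*(a) if $x\ge3\eta$ is within $\eta$ of an eigenvalue of $S^\top S$, then $c_1\eta^{-1/2}\le Y_x\le C_1/\eta$;*

*(b) for every $\mu$, the following three quantities are at most $\eta^2$ in absolute value:*
$$b_\mu^\top\phi_x(S^\top S)b_\mu-\frac{h_{1\mu}}{n_1}\operatorname{tr}\phi_x(S^\top S),\qquad d_\mu^\top\phi_x(SS^\top)d_\mu-\frac{h_{2\mu}}{n_2}\operatorname{tr}\phi_x(SS^\top),\qquad d_\mu^\top\phi_x(SS^\top)Sb_\mu .$$

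*Proof.* **The normal case.** We first prove the statements w.o.p., with room to spare, when $\xi$ is normal.

The law of $(A+E,B)$ is then invariant under separate right rotations of its two blocks. So in (b) we may replace $q_\mu'$ and $q_\mu''$ by independent uniform vectors of the same lengths. Concentration on the sphere bounds the three quantities by $\lesssim n^{-1/2}$.

For (a), condition on $B$. Then $SS^\top$ is a normal sample covariance matrix, with ratio $y=p/n_1$ and population matrix $(n_1/n)(W^{-1}-\sigma_0^2I)$. Let $\pi$ be the population spectral law. Let $\underline m(z)$ be the Stieltjes transform of the associated companion Marchenko–Pastur law $\nu$. The function $w=-1/\underline m$ satisfies
$$z=\psi(w):=w+y\int\frac{tw}{w-t}\,\pi(dt).$$

We use two known facts.

- If a real $w\ne0$ lies outside $\operatorname{supp}\pi$ and $\psi'(w)>0$, then $\psi(w)\notin\operatorname{supp}\nu$ [15].
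- With overwhelming probability, the positive eigenvalues are within $n^{-1/5}$ of $\operatorname{supp}\nu$. Moreover, the Stieltjes transform of $S^\top S$ at $x+\mathrm i\eta$, for $x$ in a compact subset of $(0,\infty)$, is within $n^{-1/3}\eta^{-C}$ of $\underline m$. This follows from [1, Theorems 2.8 and 2.10], applied to the symmetric dilation of $S$, and from Gaussian concentration.

By Assumption 2, the positive eigenvalues lie w.o.p. in a fixed compact subset of $(0,\infty)$. For $z=x+\mathrm i\eta$ near this set, taking imaginary parts gives
$$\frac{\eta}{\operatorname{Im}w}=1-y\int\frac{t^2}{|w-t|^2}\,\pi(dt).\tag{6.1}$$

With overwhelming probability, $\pi$ is close, both weakly and in support, to a rescaled inverse Marchenko–Pastur law. That law has a positive density on an interval, with square-root edges. Its integral in (6.1) therefore diverges as $w$ approaches the support. Since the left side is positive, $\operatorname{dist}(w,\operatorname{supp}\pi)\ge c$.

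It follows that $c\le|w|\le C$, and that $\psi$ has bounded derivatives near $w$. In particular $|\underline m|\le C$, which gives the upper bound in (a).

Suppose that $\operatorname{Im}w\le\sqrt\eta/L$ for a large constant $L$, and put $w_0=\operatorname{Re}w$. By (6.1), $\psi'(w_0)\ge L\sqrt\eta/2$. Hence $\psi'\ge L\sqrt\eta/4$ within distance $cL\sqrt\eta$ of $w_0$. So $\operatorname{supp}\nu$ misses an interval of radius $c'L^2\eta$ around $\psi(w_0)$. Also $|x-\psi(w_0)|\le C(\operatorname{Im}w)^2\le C\eta/L^2$. Thus $\operatorname{dist}(x,\operatorname{supp}\nu)>3\eta$.

Consequently, if $x$ is within $2\eta$ of a positive eigenvalue, then $\operatorname{Im}\underline m=\operatorname{Im}w/|w|^2\ge c\sqrt\eta$. This gives the lower bound.

**Transfer to an admissible array.** With overwhelming probability,
$$S=\varphi_1(W)A+\varphi_2(W)G'/\sqrt n .$$
Here $G'$ is standard normal, and $\varphi_1,\varphi_2$ are smooth compactly supported versions of $t^{-1/2}$ and $(\sigma^2/t-\sigma_0^2)^{1/2}$. Use this formula to define $S$ everywhere, and hold $g,G'$ fixed when differentiating in $\xi$. The event on which the norms of $A,B,G'/\sqrt n$ are not $\lesssim1$ contributes negligibly.

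Let $T$ be any of the matrix functions occurring in the lemma, including the factors $W^{-1/2}B$ in $d_\mu$. Fourier inversion and Duhamel's formula give, for $k\le50$,
$$\partial_{i\mu}^kT=n^{-k/2}\int\theta_{i\mu}\,K\mathbf e\,\mathbf e'^\top K'\,d\varpi,\qquad\mathbf e,\mathbf e'\in\{\mathbf e_i,\mathbf e_\mu\}.\tag{6.2}$$
Here $|\theta_{i\mu}|,\|K\|,\|K'\|\le1$, the total mass of $\varpi$ is $\lesssim\eta^{-C}$, and $K,K',\varpi$ do not depend on $(i,\mu)$.

By Cauchy–Schwarz, each scalar quantity $Y$ in (a) or (b) therefore satisfies
$$\partial_e^kY\lesssim\eta^{-C}n^{-k/2},\qquad\sum_e|\partial_e^kY|\lesssim\eta^{-C}n^{1-k/2}.\tag{6.3}$$

Choose a smooth function $\chi$ with values in $[0,1]$. It equals 1 where the asserted bound on $Y$ fails, and 0 where the stronger bound from the normal case holds. For (b), put $\Psi_j=\chi(Y)^j$. For (a), put $\Psi_j=\chi(Y)^j\operatorname{tr}T^j$ with $T=\varphi(S^\top S)$. Here $0\le\varphi\le1$ equals 1 within $\eta$ of $x$ and vanishes beyond $2\eta$.

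In both cases $\Psi_j\ge1$ when the assertion fails. In the normal case, $\Psi_j=0$ w.o.p.

Let $j'=\lfloor j/50\rfloor-1$. Every term in a derivative of $\operatorname{tr}T^j$ of order at most 50 contains an undifferentiated power $T^l$ with $l\ge j'$. For this power,
$$|v^*T^lu|\le\tfrac12\big(u^*T^{j'}u+v^*T^{j'}v\big).$$
Together with (6.2), this shows that $\Psi_j$ satisfies both bounds in (6.3), with an additional factor $\Psi_{j'}$.

A normal array agrees w.o.p. with an admissible one. Interpolate between that array and the given one, using (5.1) with $K=50$. If $c_0$ and $\epsilon$ are small, then
$$\sup_\theta\mathbb E\Psi_j\le C_j\Big(n^{-20}+n^{-1/4}\sup_\theta\mathbb E\Psi_{j'}\Big).$$
Start from a sufficiently large constant $j$, iterate 100 times, and use $\Psi_j\le n$. Each assertion then fails with probability $O(n^{-20})$. A union bound finishes the proof. ∎

We draw two consequences.

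**All cells are large.** Apply (a) with $\eta=n^{-C_2\epsilon}$, where $C_2$ is a large constant. If some selected interval had $\ell_J\le\eta$, then (5.2) and (5.4) would give $Y_x\lesssim1$ at a grid point nearest to one of its squared singular values. The exponent in this bound does not depend on $C_2$, so it contradicts (a).

Hence, with probability $1-O(n^{-10})$, every cell has $n/N_I\lesssim1$, and there are $\lesssim1$ cells. The same holds with a frozen entry, because changing one entry moves $S$ by $\lesssim n^{-1/2}$ in norm.

On this event, Proposition 5.2 expresses $n^{k/2}\mathcal D(e_1,\dots,e_k)$ as a sum of $\lesssim1$ products, with coefficients $\lesssim1$. Each product consists of $k$ entries of matrices of operator norm $\lesssim1$, and the indices $i_1,\mu_1,\dots,i_k,\mu_k$ each occur once. The matrices do not depend on these indices. Off this event we still have $\mathcal D\lesssim1$ under (5.2), so the exceptional event is negligible in (5.3). In particular, with or without a frozen entry,
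$$\mathbb E|\partial_{e_1}\cdots\partial_{e_k}\Phi|\lesssim n^{-k/2}\qquad(k\le5).\tag{6.4}$$

**The diagonals are nearly constant.** Now take $\eta=n^{-c_0}$, and let $P_{\mu\nu}=\omega_I(q_\mu,q_\nu)$ for a cell form $\omega_I$. We claim that
$$\frac1n\sum_\mu\Big|P_{\mu\mu}-\frac1n\operatorname{tr}P\Big|\lesssim\Delta_n+\eta.\tag{6.5}$$

For $I_0$, either $P_{\mu\mu}=h_{2\mu}$, or $P=0$, or (b) applies with $x=0$.

For any other cell, regard the weight of the form as a function of $s^2$; for a $b$–$d$ form, first divide it by $s$. This function is supported on an interval, on which its size and Lipschitz constant are $\lesssim1$. Approximate it by a combination of $\lesssim1/\eta$ of the functions $\phi_x$. The error is $\lesssim\eta$, except at eigenvalues within $2\eta$ of an endpoint. By (a), there are $O(n\eta)$ such eigenvalues.

Since $\sum_\mu(b_{\mu,l}^2+d_{\mu,l}^2)\le2$ for each $l$, the approximation changes $P_{\mu\mu}$ by $\lesssim\eta$ on average over $\mu$. By (b), the approximating form is within $\lesssim\eta$ of $t\,h_{1\mu}$ or $t\,h_{2\mu}$, where $t\lesssim1$ does not depend on $\mu$. This proves (6.5).

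### 6.2. Completion of the proof

Let $\kappa_3,\kappa_4$ be the differences of the third and fourth moments of the two populations. In (5.1), up to errors $\lesssim n^{-10}$,
$$w_{e,3}=\frac{\kappa_3}6,\qquad w_{e,4}(x)=\frac{\kappa_4}{24}-\frac{\kappa_3x}6 .$$
Since $\xi_e$ is centered, (6.4) gives $\mathbb E[\xi_e\partial_e^4\Phi]\lesssim n^{-5/2}$. Taking $K=5$, we obtain
$$\frac d{d\theta}\mathbb E\Phi-\frac{\kappa_3}6\sum_e\mathbb E\partial_e^3\Phi-\frac{\kappa_4}{24}\sum_e\mathbb E\partial_e^4\Phi\lesssim n^{-1/2}.\tag{6.6}$$

**Third derivatives.** The products in $n^{3/2}\mathcal D_3(i,\mu)$ have the form $P'_{ii}K_{i\mu}P_{\mu\mu}$ or $K_{i\mu}K'_{i\mu}K''_{i\mu}$. The first type sums over $(i,\mu)$ to $\lesssim n$, by the operator norm of $K$. The second also sums to $\lesssim n$, by Hilbert–Schmidt norms. Therefore
$$\sum_e\mathbb E\partial_e^3\Phi\lesssim n^{-1/2}.\tag{6.7}$$

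**Fourth derivatives.** Fix $i$, and put $\mathcal L_i=\sum_\mu\partial_{i\mu}^2$. The function $n^2\mathcal D((i,\mu_1),\dots,(i,\mu_4))$ is symmetric in the $\mu_j$, so we may symmetrize each of its products. We compare its average over $(\mu,\mu,\mu,\mu)$ with its average over $(\mu,\mu,\nu,\nu)$.

A product that contains a mixed factor $K_{i\mu_j}$ contains at least two. Since $\sum_\mu|K_{i\mu}|^2\lesssim1$, it contributes $\lesssim1/n$ to either average.

Every other product is a multiple of the symmetrization of $P_{\mu_1\mu_2}P'_{\mu_3\mu_4}$. Its two averages are
$$\frac1n\sum_\mu P_{\mu\mu}P'_{\mu\mu}\qquad\text{and}\qquad\frac{\operatorname{tr}P\,\operatorname{tr}P'}{3n^2},$$
the second up to an error $\lesssim1/n$. Hence (6.5) gives
$$n\sum_\mu\mathbb E\partial_{i\mu}^4\Phi-3\,\mathbb E\mathcal L_i^2\Phi\lesssim\Delta_n+\eta.\tag{6.8}$$

Under the null hypothesis, the roots do not change when row $i$ of $X$ is rescaled. Differentiating in the scale gives
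$$\sum_\mu\xi_{i\mu}\partial_{i\mu}\Phi+\sigma^2\mathcal L_i\Phi=0 .$$
Applying $\mathcal L_i$ to this identity gives
$$\sum_\mu\xi_{i\mu}\partial_{i\mu}\mathcal L_i\Phi+2\mathcal L_i\Phi+\sigma^2\mathcal L_i^2\Phi=0 .$$

For $\Psi=\Phi$ and $\Psi=\mathcal L_i\Phi$, Taylor expansion in $\xi_{i\mu}$ and (6.4) show that
$$\sum_\mu\mathbb E[\xi_{i\mu}\partial_{i\mu}\Psi]-(1-\sigma^2)\,\mathbb E\mathcal L_i\Psi\lesssim n^{-1/2}.$$
Taking expectations in the two identities, we get first $\mathbb E\mathcal L_i\Phi\lesssim n^{-1/2}$, and then $\mathbb E\mathcal L_i^2\Phi\lesssim n^{-1/2}$. Summing (6.8) over $i$ and dividing by $n$ yields
$$\sum_e\mathbb E\partial_e^4\Phi\lesssim\Delta_n+n^{-c_0}.\tag{6.9}$$

By (6.6), (6.7) and (6.9), the total variation distance is $\lesssim n^{-1/2}+|\kappa_4|(\Delta_n+n^{-c_0})$. Taking $\epsilon$ small proves Theorem 3.1. ∎
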